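# A Geometric-Mean Law for Full Nesterov–Todd Step Path Following with Block-Scalar Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Kheirfam's weighted-path-following algorithm for symmetric optimization has the iteration bound $O(\sqrt r\,\kappa\log(1/\epsilon))$, where $r$ is the rank and $\kappa$ is the ratio of the extreme weights. We determine how far this bound can be lowered by choosing the targets freely along the weighted path, while keeping the search direction and the proximity measure. For a weight $\bar v$ that is constant on each simple factor of the cone, the worst-case number of full Nesterov–Todd steps has order
$$\frac{\|\bar v\|_F}{\sqrt{a_{\min}\,a_*}}\,\log\frac1\epsilon .$$
Here $a_{\min}$ is the least weight, and $a_*$ is the least weight of a non-polyhedral factor, or $\|\bar v\|_F$ if there is none. The constants are absolute, apart from an additive term in the upper bound that depends only on the dimension and the weights. An explicit adaptive algorithm attains the bound. Every exponent of $\kappa$ between $1/2$ and $1$ occurs on one cone of rank four. On the orthant, halving the duality gap takes $\kappa^{1/2+o(1)}$ steps in the worst case if and only if $r=o(\log\kappa)$.

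**Keywords** Symmetric cone optimization · Full Nesterov–Todd step · Weighted path · Lower bounds

**Mathematics Subject Classification** 90C51 · 90C60

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ and dimension $n$, with cone of squares $\mathcal K$ and the trace inner product. We study the pair
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\},$$
where $A$ has full row rank and both problems are strictly feasible.

Weighted-path-following methods approach a solution along the curve $x\circ s=t^2\bar v^2$, $t\downarrow0$. For linear optimization they belong to the target-following framework of Jansen et al. [9]. Darvay [5] obtained a new search direction by taking square roots in the centering equation. Kheirfam [11] carried this method over to symmetric cones with full Nesterov–Todd (NT) steps. His iteration bound is $O(\sqrt r\,\kappa\log(1/\epsilon))$, where $\kappa=\lambda_{\max}(\bar v)/\lambda_{\min}(\bar v)$. The bound is linear in $\kappa$, and it does not distinguish between cones of the same rank.

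On the unweighted path, adaptive steps can beat short-step bounds. Sonnevend et al. [17] estimated the number of such steps by a curvature integral and obtained the rank exponent $1/4$ for special classes of linear problems; see also [13]. Kakihara et al. [10] extended the integral to symmetric cones. Allamigeon et al. [2] bounded the number of iterations of a different method for linear optimization by a function of the dimension alone.

In the other direction, Deza et al. [7] used Klee–Minty cubes with repeated constraints to show that the square-root bound is nearly tight. Repeating a constraint amounts to weighting it, so their examples indicate an almost linear dependence on $\kappa$ when the rank is allowed to grow. We know of no earlier result that determines the dependence on the weights for a given cone.

The purpose of this paper is to determine that dependence. Write $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_k$ with irreducible factors. We treat *block-scalar* weights $\bar v=(a_1e_1,\dots,a_ke_k)$, where $e_i$ is the identity of the $i$th factor. On the orthant every weight has this form. We normalize $\min_i a_i=1$, so that $\kappa=\max_i a_i$, and put
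$$R=\|\bar v\|_F,\qquad a_*=\begin{cases}\min\{a_i:\mathcal K_i\text{ is not a half-line}\},&\mathcal K\text{ non-polyhedral},\\ R,&\mathcal K\text{ an orthant},\end{cases}\qquad \Gamma=\frac R{\sqrt{a_*}}.$$
Then $\sqrt R\le\Gamma\le R\le\sqrt r\,\kappa$.

Let $N$ be the worst-case number of full NT steps needed to reduce the gap by a factor $\epsilon\le1/2$. The steps use the direction of [11], the targets are chosen optimally on the ray of $\bar v$, and each new iterate must have proximity at most $1/2$ to its target (Definition 3.1). Our main result, Theorem 6.3, is
$$c_0\,\Gamma\log\frac1\epsilon\ \le\ N\ \le\ 11\,\Gamma\log\frac1\epsilon+2^{Cn}\sqrt R,$$
with absolute constants $c_0,C>0$. It has three consequences.

- On any fixed cone, $N=\Theta(\Gamma\log(1/\epsilon))$ uniformly in the block-scalar weight and in $\epsilon\le 1/2$. The linear factor $\kappa$ is therefore necessary exactly when a non-polyhedral factor has a weight comparable to the least one.
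- Take a three-dimensional second-order cone with weight $\kappa^\gamma$, $0\le\gamma\le1$, and two half-lines with weights $1$ and $\kappa$. Then $N=\Theta(\kappa^{1-\gamma/2}\log(1/\epsilon))$.
- On a fixed orthant, the factor $\kappa$ in [5, 11] improves to $\sqrt\kappa$ and no further. Theorem 6.4 shows that the exponent $1/2$ persists exactly as long as $r=o(\log\kappa)$.

Under the size conditions of Theorems 6.1 and 6.2, our two examples also bound the number of straight steps in *arbitrary* directions within a weighted Frobenius neighborhood.

Several tools come from earlier work. Bounding iterations by an integral along the path follows [17]. Measuring progress by the geodesic distance between scaling points follows Permenter [15], and our Lemma 5.3(ii) parallels his divergence estimates. Algebraic bounds on the turning of the central path go back to Dedieu et al. [6], and lower bounds by counting segments appear in [1]. Nesterov and Tunçel [14] use a planar problem like our first example to study local convergence. Our second example uses a polyhedral approximation in the spirit of [4], built from the sawtooth expansion of the square [3, 18].

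Section 2 collects the algebraic facts we need, and Sect. 3 defines the steps and the complexity measure. The adaptive algorithm is stated in Sect. 4 and analyzed in Sect. 5. Section 6 proves the lower bounds and the main theorems, and Sect. 7 concludes.

## 2 Euclidean Jordan Algebras

Our reference is [8]. Write $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_k$ with simple factors, and let $h_i$ be the component of $h$ in $\mathcal J_i$. We use $L(x)h=x\circ h$ and $P(x)=2L(x)^2-L(x^2)$, and $\|\cdot\|$ denotes the Frobenius norm. The relation $g\sim h$ means that $g_i$ and $h_i$ have the same eigenvalues for every $i$.

Multiplication by a power of $\bar v$ scales each factor by a number, and we write it by juxtaposition. Recall that $\|h^2\|\le\|h\|^2$ and that $(P(u)w)^{-1}=P(u)^{-1}w^{-1}$ for invertible $u,w$.

**Lemma 2.1** (Lemmas 2.1–2.3 in [11], applied to each factor) *For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$ with $x=P(w)s$. The point $v=P(w)^{-1/2}x=P(w)^{1/2}s$ satisfies*
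$$v^2\sim P(x)^{1/2}s\sim P(s)^{1/2}x,\qquad \|v\|^2=\langle x,s\rangle .$$
*The eigenvalues of each $v_i$ are unchanged when $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$ with $u\in\operatorname{int}\mathcal K$.*

**Lemma 2.2** (cf. [16]) *For $x,s\in\operatorname{int}\mathcal K$ and $m\in\mathbb R$, we have $\|P(x)^{1/2}s-me\|\le\|x\circ s-me\|$.*

*Proof* The elements $P(x)^{1/2}s$ and $x\circ s$ have the same trace. Also $P(x)\preceq L(x)^2$, because on the Peirce spaces of $x$ these operators have eigenvalues $\lambda_j\lambda_l$ and $(\lambda_j+\lambda_l)^2/4$. Hence $\|P(x)^{1/2}s\|\le\|x\circ s\|$. ∎

**Lemma 2.3** (see Lemma 2.1 in [15]) *On the interior of a symmetric cone, the Riemannian metric $\|P(w)^{-1/2}h\|$ has the distance function $\operatorname{dist}(w,w')=\|\log(P(w)^{-1/2}w')\|$.*

**Lemma 2.4** (Milnor [12]) *A subset of $\mathbb R^l$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{l-1}$ connected components.*

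## 3 The Weighted Path and the Search Directions

For $t>0$, let $x(t)$ minimize $\langle c,x\rangle-t^2\sum_i a_i^2\log\det x_i$ over the strictly feasible set, and let $s(t)=t^2\bar v^2x(t)^{-1}$. This *weighted center* is the unique strictly feasible pair with $x\circ s=t^2\bar v^2$, and it depends smoothly on $t$. Its scaling point is $w(t)=t^{-1}\bar v^{-1}x(t)$, its scaled point is $t\bar v$, and its gap is $t^2R^2$.

Let $(x,s)$ be strictly feasible, with $w$ and $v$ as in Lemma 2.1. Its proximity to the target $t\bar v$, as defined in [11], is
$$\sigma(v,t\bar v)=\|v-t\bar v\|/t.$$
Put $\mathcal L=P(w)^{-1/2}\ker A$. The *full NT step with target $t\bar v$* is given by
$$d_x\in\mathcal L,\qquad d_s\in\mathcal L^\perp,\qquad d_x+d_s=p:=2(t\bar v-v),$$
$$x^+=P(w)^{1/2}(v+d_x),\qquad s^+=P(w)^{-1/2}(v+d_s).$$
Let $U$ be the orthogonal map that is the identity on $\mathcal L$ and its negative on $\mathcal L^\perp$. We set
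$$q=q(t):=d_x-d_s=2U(t\bar v-v).$$

**Lemma 3.1** *The step is strictly feasible if and only if $t\bar v\pm q/2\in\operatorname{int}\mathcal K$. In that case*
$$(v^+)^2\sim t^2\bar v^2-\tfrac14q^2,\qquad \|v^+\|^2=t^2R^2-\|t\bar v-v\|^2. \tag{3.1}$$

*Proof* We have $v+d_x=t\bar v+q/2$ and $v+d_s=t\bar v-q/2$. Since $\bar v$ is block-scalar, these elements share a Jordan frame. Lemma 2.1 gives the first relation, and taking traces gives the second. ∎

**Remark 3.1** The results of [11] are stated for every $\bar v\in\operatorname{int}\mathcal K$. The proof of Lemma 5.3 there passes from the eigenvalues of $v^+$ to the distance $\|\bar v-v^+\|$. That passage is justified when $\bar v$ is block-scalar. We make no claim about other weights.

**Definition 3.1** A *full-step run* consists of strictly feasible pairs $(x^j,s^j)$ and numbers $t_j>0$ with the following properties.

1. The pair $(x^0,s^0)$ is the weighted center at $t_0$.
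2. For $j\ge1$, the pair $(x^j,s^j)$ arises from its predecessor by the full NT step with target $t_j\bar v$.
3. For all $j$, we have $\sigma(v^j,t_j\bar v)\le1/2$.

For a given problem and $t_0$, consider the fewest steps in which a full-step run reaches a gap of at most $\epsilon\langle x^0,s^0\rangle$. We denote by $N(\mathcal K,\bar v,\epsilon)$ the supremum of this number over all problems on $\mathcal K$ and all $t_0$.

The $t_j$ need not be monotone, and they may be chosen with full knowledge of the problem. The algorithm of [11], started at a weighted center with its default parameters, is the case in which the targets decrease at a fixed rate.

## 4 An Adaptive Interior-Point Algorithm

We control the step by a norm that discounts the heavy factors:
$$|h|=\Big(\sum_i\frac{\|h_i\|^4}{a_i^2}\Big)^{1/4}\le\|h\|,\qquad \eta(t)=\frac{|q(t)|}{2t}=\big|U\bar v-t^{-1}Uv\big|.$$
The function $\eta$ is continuous and tends to infinity as $t\downarrow0$.

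> **Algorithm 1**
>
> **Input:** $\epsilon\in(0,1)$, a strictly feasible pair $(x,s)$, and $t_0>0$ with $\sigma(v,t_0\bar v)\le1/4$.
>
> **while** $\langle x,s\rangle>\epsilon\,t_0^2R^2$
>
> 1. Compute $w$, $v$, $U\bar v$ and $Uv$.
> 2. Set $t:=\min\{t'>0:\eta(t')\le1/2\}$.
> 3. Take the full NT step with target $t\bar v$.
>
> **endwhile**

An iteration solves one Newton system with two right-hand sides. The new target is a root of a quartic polynomial.

## 5 Analysis of the Algorithm

### 5.1 Feasibility and Proximity

**Lemma 5.1** *If $\eta(t)\le1/2$, then the step with target $t\bar v$ is strictly feasible and $\sigma(v^+,t\bar v)\le1/4$.*

*Proof* We have $\|q_i\|\le\sqrt{a_i}\,|q|\le ta_i$, so Lemma 3.1 gives strict feasibility. Each eigenvalue $\lambda$ of $q_i$ satisfies
$$0\le ta_i-\sqrt{t^2a_i^2-\lambda^2/4}\le\frac{\lambda^2}{4ta_i}.$$
By (3.1), $\|v^+-t\bar v\|^2\le|q|^4/(16t^2)=t^2\eta(t)^4$. ∎

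### 5.2 The Distance Between Scaling Points

By Lemma 2.3,
$$D(w,w')=\Big(\sum_i a_i^2\operatorname{dist}(w_i,w_i')^4\Big)^{1/4}$$
is a metric on $\operatorname{int}\mathcal K$. The next identity connects it with the search direction.

**Lemma 5.2** *Let $(x,s)$ be strictly feasible, let $t>0$, and put $z=\log(P(w)^{-1/2}w(t))$. Then*
$$U(\bar v\cosh z-t^{-1}v)=\bar v\sinh z. \tag{5.1}$$

*Proof* We have $P(w)^{-1/2}x(t)=t\bar v\exp z$ and $P(w)^{1/2}s(t)=t\bar v\exp(-z)$. Both pairs are feasible, so
$$t\bar v\exp z-v\in\mathcal L,\qquad t\bar v\exp(-z)-v\in\mathcal L^\perp .$$
The map $U$ sends the sum of these two vectors to their difference. ∎

**Lemma 5.3** *Write $D=D(w,w(t))$ and $\sigma=\sigma(v,t\bar v)$.*

(i) *We have $\eta(t)\le\exp(D)-1$.*

(ii) *If $\sigma<1$, then $D\le\sigma/\sqrt{1-\sigma}$.*

*Proof* Put $g=\bar v(\cosh z-e)\in\mathcal K$. Note that $D^4=\sum_i a_i^2\|z_i\|^4$, so $\|z_i\|\le D$.

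(i) By (5.1), $q(t)/(2t)=\bar v\sinh z-Ug$. If $D=0$ the claim follows at once. Otherwise
$$\|\sinh z_i\|\le\frac{\sinh D}{D}\|z_i\|,\qquad \|\cosh z_i-e_i\|\le\frac{\cosh D-1}{D^2}\|z_i\|^2 .$$
Hence $|\bar v\sinh z|\le\sinh D$ and $|Ug|\le\|g\|\le\cosh D-1$. Adding these bounds proves (i).

(ii) Let $T=\langle\bar v,g\rangle$. Then $\|g\|\le\operatorname{Tr}g\le T$ and $\|\bar v\sinh z\|^2=\|g\|^2+2T$. Taking norms in (5.1) gives $\|\bar v\sinh z\|\le\|g\|+\sigma$. Therefore
$$2T\le2\sigma\|g\|+\sigma^2\le2\sigma T+\sigma^2 .$$
It follows that $D^2\le\sum_i a_i^2\|z_i\|^2\le2T\le\sigma^2/(1-\sigma)$. ∎

### 5.3 Updating the Target

**Lemma 5.4** *Algorithm 1 is well defined. Its successive target parameters $t_0,t_1,\dots$ satisfy $t_{j+1}<t_j$ and $D(w(t_j),w(t_{j+1}))>1/9$.*

*Proof* Suppose that the current pair has $\sigma(v,t_j\bar v)\le1/4$. Lemma 5.3 gives $D(w,w(t_j))<0.29$, and hence $\eta(t_j)<1/2$. So $t_{j+1}$ exists, $t_{j+1}<t_j$, and $\eta(t_{j+1})=1/2$.

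By Lemma 5.3(i), $D(w,w(t_{j+1}))\ge\log(3/2)>0.405$. The triangle inequality gives the stated distance, and Lemma 5.1 continues the induction. ∎

### 5.4 The Length of the Path

Let $\omega_i(t)=\|P(w_i(t))^{-1/2}\,t\dot w_i(t)\|$ be the speed of the $i$th component of the scaling point with respect to $\log t$.

**Lemma 5.5** *For every $t>0$, we have $\sum_i a_i^2\omega_i(t)^2=R^2$.*

*Proof* Apply (5.1) to the weighted center at $t'$, for which $v=t'\bar v$. Differentiate with respect to $t$ at $t=t'$, where $z=0$. This gives $U\bar v=\bar v\,P(w(t'))^{-1/2}t'\dot w(t')$. Now take norms. ∎

A light factor may thus move at speed up to $R/a_i$. The next lemma shows that a half-line cannot sustain a speed much above $1$.

**Lemma 5.6** *Let $\mathcal K_i$ be a half-line and put $B_n=3\cdot5^{4n+2}$. Then*
$$\int_0^\infty(\omega_i(t)-1)_+\,\frac{dt}t\le2B_n\log\frac{2R^2}{a_i^2}.$$

*Proof* Since $x_i=ta_iw_i$ and $s_i=ta_i/w_i$,
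$$(\omega_i-1)_+=(-t\dot x_i/x_i)_++(-t\dot s_i/s_i)_+ .$$
We bound the integral of the first term. The second is symmetric.

For $t'<t$, the orthogonality of $x(t)-x(t')$ and $s(t)-s(t')$ gives
$$x_i(t')s_i(t)\le\langle x(t'),s(t)\rangle+\langle x(t),s(t')\rangle=(t^2+t'^2)R^2 .$$
Thus $x_i(t')/x_i(t)\le2R^2/a_i^2$. Each interval on which $\dot x_i<0$ therefore contributes at most $\log(2R^2/a_i^2)$.

It remains to count these intervals. Consider the following unknowns:

- a pair $(x,s)$ in the $n$-dimensional affine space given by the linear constraints;
- a pair $(x',s')\in\ker A\times\operatorname{range}A^T$;
- elements $g,h\in\mathcal J$ and real numbers $\mu,\alpha,\gamma$.

On these $4n+3$ real variables impose the equations
$$x=g^2,\quad s=h^2,\quad x\circ s=\mu\bar v^2,\quad x'\circ s+x\circ s'=\bar v^2,\quad \mu\alpha^2=1,\quad x_i'\gamma^2=-1 .$$

Every solution has $\mu>0$ and $x,s\in\mathcal K$. If $x$ were singular, some idempotent $f\ne0$ would satisfy $x\circ f=0$. This would give $\langle f,x\circ s\rangle=0$, which is impossible. The same holds for $s$. Hence $(x,s)$ is the weighted center at $t=\sqrt\mu$.

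The operators $L(x)$ and $L(s)$ are then commuting and positive definite. Together with $\langle x',s'\rangle=0$, this shows that the fourth equation has a unique solution, namely the derivative of the center with respect to $\mu$.

The projection of the solution set to the $\mu$-axis is therefore $\{t^2:\dot x_i(t)<0\}$. The equations have degree at most three, so by Lemma 2.4 this set has at most $B_n$ components. ∎

### 5.5 Complexity Bound

**Theorem 5.1** *For every block-scalar weight, Algorithm 1 stops after at most*
$$1+\min\Big\{\frac92R\log\frac1\epsilon,\ \ 9\,\Gamma\log\frac1\epsilon+36kB_n\sqrt R\Big\}$$
*iterations. The term containing $B_n$ can be omitted if no factor has weight less than $a_*$.*

*Proof* Let $\Omega=(\sum_i a_i^2\omega_i^4)^{1/4}$. By Minkowski's inequality, $D(w(t),w(t'))$ is at most the integral of $\Omega$ with respect to $\log t$ between $t'$ and $t$.

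Suppose that the algorithm has not stopped after $j\ge1$ iterations. By (3.1), the gap is at most $t_j^2R^2$, so $t_j>\sqrt\epsilon\,t_0$. Lemma 5.4 yields
$$j\le9\int_{\sqrt\epsilon\,t_0}^{t_0}\Omega(t)\,\frac{dt}t. \tag{5.2}$$
Lemma 5.5 gives $\Omega\le R$, which proves the first bound.

Let $I=\{i:a_i<a_*\}$. Every factor indexed by $I$ is a half-line. By Lemma 5.5,
$$\sum_{i\notin I}a_i^2\omega_i^4\le a_*^{-2}\Big(\sum_i a_i^2\omega_i^2\Big)^2=\Gamma^4 .$$
For $i\in I$, write $\omega_i\le1+(\omega_i-1)_+$. The triangle inequality in $\ell_4$ gives
$$\Omega\le\Gamma+\sqrt R+\sum_{i\in I}\sqrt{a_i}\,(\omega_i-1)_+ .$$
We have $\sqrt R\le\Gamma$. Also $\sqrt{a_i}\log(2R^2/a_i^2)\le2\sqrt R$, because $\sqrt u\log(2/u^2)\le2$ on $(0,1]$. Lemma 5.6 and (5.2) now give the second bound. ∎

## 6 Lower Bounds

### 6.1 Full-Step Runs

**Lemma 6.1** *On every problem, a full-step run needs at least $\frac16\sqrt R\log(1/\epsilon)$ steps to reduce the gap by the factor $\epsilon$.*

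*Proof* Consider a step with target $t^+\bar v$. Since $\|v^+\|\ge t^+(R-\frac12)$, relation (3.1) gives
$$\|t^+\bar v-v\|\le t^+\sqrt{R-\tfrac14}. \tag{6.1}$$
Consequently
$$\frac{\|v\|}{\|v^+\|}\le\frac{R+\sqrt R}{R-\frac12}\le1+\frac3{\sqrt R}.$$
One step therefore lowers the logarithm of the gap by at most $6/\sqrt R$. ∎

The remaining bounds do not depend on the search direction. For $\beta\ge1$, define
$$\mathcal N(\beta)=\big\{(x,s)\text{ strictly feasible}:\ \|\bar v^{-1}v^2-\mu\bar v\|\le\beta\mu\big\},\qquad \mu=\frac{\langle x,s\rangle}{R^2}.$$
For $\bar v=e$ this is the usual Frobenius neighborhood. Note that $\mu$ is affine along any line on which the linear constraints hold.

**Lemma 6.2** *There is an absolute constant $\beta_0\ge1$ such that the segments joining consecutive pairs of any full-step run lie in $\mathcal N(\beta_0)$.*

*Proof* All implied constants in this proof are absolute. Let $t$ and $t^+$ be consecutive parameters. From (6.1) and $\|v-t\bar v\|\le t/2$ we obtain
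$$t/4\le t^+\le12t,\qquad |t^+-t|=O(t/\sqrt R).$$

Every eigenvalue $\lambda$ of $v_i$ satisfies $|\lambda^2-t^2a_i^2|/a_i\le\frac52t\,|\lambda-ta_i|$. Hence
$$\|\bar v^{-1}v^2-t^2\bar v\|=O(t^2).$$
The same estimate for $v^+$, combined with (3.1), gives $\|\bar v^{-1}q^2\|=O(t^2)$. Squaring $p/2=(t^+-t)\bar v+(t\bar v-v)$ gives $\|\bar v^{-1}p^2\|=O(t^2)$.

For $0\le\alpha\le1$,
$$(v+\alpha d_x)\circ(v+\alpha d_s)=(1-\alpha)v^2+\alpha\Big((t^+)^2\bar v^2-\frac{q^2}4\Big)-\alpha(1-\alpha)\frac{p^2-q^2}4 .$$
Let $v_\alpha$ be the scaled point of the corresponding pair on the segment, and let $m=(1-\alpha)t^2+\alpha(t^+)^2$. Lemmas 2.1 and 2.2, applied in each factor, give
$$\|\bar v^{-1}v_\alpha^2-m\bar v\|=O(t^2).$$
As a function of $m$, the left side is least at $m=\mu$. Finally, $\mu\ge\frac14\min\{t,t^+\}^2$ at both ends of the segment, and hence along it. ∎

### 6.2 A Non-Polyhedral Example

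**Theorem 6.1** *Let $\mathcal K$ be non-polyhedral and $\beta\ge1$. Let $\bar v$ be a block-scalar weight with $R\ge\max\{\sqrt3\,a_*,\,175\beta\}$. There is a problem on $\mathcal K$ with two equality constraints and the following property. For every $\epsilon\le1/2$, any polygonal curve in $\mathcal N(\beta)$ that reduces the gap by the factor $\epsilon$ has at least*
$$\frac{\Gamma}{42\sqrt\beta}\log\frac1\epsilon$$
*segments.*

*Proof* Put $a=a_*$ and $H^2=R^2-2a^2$. The hypotheses give $H\ge a$, $H\ge R/\sqrt3$ and $H\ge100\beta$. In particular $r\ge3$.

*The problem.* Choose a Jordan frame $f_1,\dots,f_r$ with $f_1,f_2$ in a non-polyhedral factor of weight $a$. The Peirce space belonging to $f_1,f_2$ contains an element $f_0$ with $f_0^2=f_1+f_2$ [8, Chap. IV]. The span $\mathcal J'$ of $f_0,\dots,f_r$ is a subalgebra that contains $\bar v$. It is isometrically isomorphic to $\mathbb S^2\times\mathbb R^{r-2}$, where $\mathbb S^2$ is the algebra of real symmetric $2\times2$ matrices.

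The dual problem is to maximize $-y_2$ subject to
$$s=f_1+y_1f_0+y_2f_2+y_1\sum_{j\ge3}f_j\in\mathcal K .$$
The primal constraints are $\langle f_2,x\rangle=1$ and $\langle f_0+\sum_{j\ge3}f_j,x\rangle=0$. The choices $y=(1,2)$ and $x=2f_1-f_0+f_2+\frac2{r-2}\sum_{j\ge3}f_j$ are strictly feasible.

*Reduction to $\mathcal J'$.* Let $\Pi$ be the orthogonal projection onto $\mathcal J'$. It preserves the constraints and the gap. By self-duality, it maps interior points to interior points.

The operator $P(s)^{1/2}$ and multiplication by $\bar v^{-1}$ are self-adjoint and preserve $\mathcal J'$, so they commute with $\Pi$. The norm defining $\mathcal N(\beta)$ equals $\|\bar v^{-1}P(s)^{1/2}x-\mu\bar v\|$, and it does not increase when $x$ is replaced by $\Pi x$. We may therefore assume that the curve lies in $\mathcal J'\times\mathcal J'$.

*Points of the neighborhood.* The matrix blocks and the scalar components now have the form
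$$S=\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix},\qquad X=\begin{pmatrix}\xi&-u\\-u&1\end{pmatrix},\qquad s_j=y_1\ \ (j\ge3),\qquad \sum_{j\ge3}x_j=2u .$$
Let $\delta=y_2-y_1^2>0$, and let $F$ be the lower triangular Cholesky factor of $S$. The matrix
$$F^TXF=\begin{pmatrix}\xi-u^2+(y_1-u)^2&\sqrt\delta\,(y_1-u)\\ \sqrt\delta\,(y_1-u)&\delta\end{pmatrix}$$
has the same eigenvalues as $S^{1/2}XS^{1/2}$. Membership in $\mathcal N(\beta)$ gives $\|F^TXF-\mu a^2I\|\le\beta\mu a$. Using the Cauchy–Schwarz inequality on the scalar components as well, we obtain
$$|\delta-\mu a^2|\le\beta\mu a,\qquad |2uy_1-\mu H^2|\le\beta\mu H. \tag{6.2}$$

We claim that $(y_1-u)^2\le6\beta^2\mu$. If $a\ge2\beta$, then $\delta\ge\mu a^2/2$, and the off-diagonal entries give $(y_1-u)^2\le\beta^2\mu$. If $a<2\beta$, then $\xi>u^2$ and the first diagonal entry give $(y_1-u)^2\le\mu(a^2+\beta a)\le6\beta^2\mu$.

Put $Y=y_1\sqrt2/(H\sqrt\mu)$. The claim and (6.2) give $|Y^2-1|\le(\beta/H)(1+2\sqrt3\,Y)$. Dividing by $Y+1$, we get
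$$|Y-1|\le4\beta/H\le0.04. \tag{6.3}$$

*One segment.* Parametrize a segment by $[0,1]$, and let $\mu_{\max}$ be the larger of its endpoint values of $\mu$. The function $\delta-\mu a^2$ is a quadratic with leading coefficient $-(\Delta y_1)^2$. Comparing its midpoint value with its endpoint values and using (6.2), we find
$$(\Delta y_1)^2\le8\beta a\mu_{\max}.$$
By (6.3), $|\Delta y_1|\le\theta\max y_1$, where $\theta=4.2\sqrt{\beta a}/H\le0.42$. Hence
$$|\Delta\log y_1|\le\frac\theta{1-\theta}\le\frac{8\sqrt{\beta a}}H .$$

By (6.3) again, along the whole curve $\log y_1$ falls by at least
$$\frac12\log\frac1\epsilon-\log\frac{1.04}{0.96}\ge\frac13\log\frac1\epsilon .$$
So there are at least $H\log(1/\epsilon)/(24\sqrt{\beta a})$ segments. Since $H\ge R/\sqrt3$, the theorem follows. ∎

### 6.3 A Polyhedral Example

The next example replaces the parabola by a polygon with exponentially many sides. The weight of the polygon's constraints is chosen between $1$ and $\kappa$.

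**Theorem 6.2** *Let $\beta\ge1$, $\kappa\ge1$ and $r\ge40+2\log_2\beta$. There are a problem on $\mathbb R^r_+$ and a weight of ratio $\kappa$ with the following property. Any polygonal curve in $\mathcal N(\beta)$ that takes the gap from $1/2$ to at most $1/4$ has at least*
$$\frac{\min\{\kappa,\ 2^{r/8}\sqrt\kappa\}}{1792\,\beta}$$
*segments.*

*Proof* Let $d=\lfloor r/4\rfloor-1$ and $\Lambda=2d+2\le r/2$. Then $2^d\ge256\sqrt\beta$.

*The polyhedron.* In the variables $y=(y_1,y_2,g_1,\dots,g_d)$, with $g_0=y_1$, let $Q$ be given by the $\Lambda$ inequalities
$$g_j\le2g_{j-1},\quad g_j\le2-2g_{j-1}\quad(1\le j\le d),\qquad g_d\ge0,\qquad y_2\ge y_1-\sum_{j=1}^d4^{-j}g_j .$$
On $Q$, all of $g_0,\dots,g_d$ lie in $[0,1]$. Put $\phi(g)=g(1-g)$ and $\tau(g)=\min\{2g,2-2g\}$. Then $4\phi(g)=\tau(g)+\phi(\tau(g))$, and $h+\phi(h)$ is increasing on $[0,1]$. Iterating, we obtain on $Q$
$$\phi(y_1)\ge\sum_{j=1}^d4^{-j}g_j+4^{-d}\phi(g_d),$$
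with equality when $g_j=\tau(g_{j-1})$ for all $j$. Two facts follow.

(a) On $Q$ we have $\delta:=y_2-y_1^2\ge0$.

(b) For each $u\in[0,1]$, some $y'\in Q$ has $y_1'=u$ and $y_2'\le u^2+4^{-d-1}$.

*The problem.* The dual problem is to maximize $-y_2$ over $Q$, with $r-\Lambda$ additional copies of the inequality $y_1\ge0$. It is strictly feasible: take $g_0=\dots=g_d=1/2$ and $y_2$ large. Its optimal set is nonempty and bounded, so the primal problem is also strictly feasible.

Give the inequalities of $Q$ the weight $a=\max\{1,2^{-d}\kappa\}$. Give one additional inequality the weight $1$, and give the others the weight $\kappa$. Then $R^2\ge\Lambda\kappa^2/2$.

If $\kappa\le224\sqrt\beta$, the asserted bound is less than one. We therefore assume $\kappa>224\sqrt\beta$, so that
$$\varrho:=2\sqrt\beta\,a/\kappa<1/112 .$$

*Good points.* Let $(x,s)$ satisfy the linear constraints, and put $G=\langle x,s\rangle$. Let $G_Q$ be the part of this inner product that belongs to the inequalities of $Q$. Let $2u$ be the sum of the remaining components of $x$. Then
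$$G=G_Q+2uy_1,\qquad G_Q=\langle c,x\rangle+y_2-2uy_1 .$$
Call the pair *good* if $1/8\le G\le5/8$ and, for every inequality $i$ of $Q$,
$$x_i>0,\qquad s_i>0,\qquad x_is_i\le2\beta a^2\mu .$$

At a good pair, $G_Q\le\varrho^2G<G$, so $u>0$. For the same $x$, the expression for $G_Q$ is nonnegative at every $y'\in Q$. Hence
$$G_Q\ge(y_2-2uy_1)-(y_2'-2uy_1')\qquad(y'\in Q).$$
If $u>1$, the point with $y_1'=y_2'=1$ and $g_j'=0$ for $j\ge1$ would give $G>1$. So $u\le1$, and (b) yields
$$\delta+(y_1-u)^2\le G_Q+4^{-d-1}\le\varrho^2 .$$
Together with (a), this gives $0\le\delta\le\varrho^2$ and $|G-2y_1^2|\le3\varrho$.

Along a segment, $\delta$ is a quadratic with leading coefficient $-(\Delta y_1)^2$. A segment of good pairs therefore has $|\Delta y_1|\le2\varrho$. Thus
$$\text{along any segment of good pairs, } G \text{ changes by at most } 14\varrho<1/8. \tag{6.4}$$

*Extending a segment.* Pass to a part of the given curve that runs from $G=1/2$ to $G=1/4$ and stays between these values. Parametrize one of its segments by $\alpha\in[0,1]$. All its points are good.

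For an inequality $i$ of $Q$, the quadratic $\psi_i=x_is_i-a^2\mu$ satisfies $|\psi_i|\le\beta a/(2R^2)$ on $[0,1]$. Interpolation at $0,\frac12,1$ gives
$$|\psi_i(\alpha)|\le4\beta a\alpha^2/R^2\qquad(\alpha\ge1).$$
Let $\alpha_0=\max\{1,\sqrt{a/(64\beta)}\}$. For $1<\alpha\le\alpha_0$, we get $|\psi_i|\le a^2\mu/2$ as long as $G\ge1/8$. By continuity, $x_i$ and $s_i$ then remain positive.

The extended segment thus consists of good pairs until $\alpha$ reaches $\alpha_0$ or $G$ reaches $1/8$ or $5/8$. The latter is excluded by (6.4). Since $G$ is affine, its change on the original segment is at most
$$14\varrho/\alpha_0\le224\,\beta\sqrt a/\kappa .$$
The number of segments is therefore at least
$$\frac{\kappa}{896\,\beta\sqrt a}=\frac{\min\{\kappa,\,2^{d/2}\sqrt\kappa\}}{896\,\beta}.$$
Finally, $2^{d/2}\ge2^{r/8}/2$. ∎

### 6.4 The Worst-Case Complexity

**Theorem 6.3** *There are absolute constants $c_0,C>0$ such that, for every symmetric cone $\mathcal K$, every block-scalar weight $\bar v$ with least weight $1$, and every $0<\epsilon\le1/2$,*
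$$c_0\,\Gamma\log\frac1\epsilon\ \le\ N(\mathcal K,\bar v,\epsilon)\ \le\ 11\,\Gamma\log\frac1\epsilon+2^{Cn}\sqrt R .$$
*The last term can be omitted if no factor has weight less than $a_*$. In particular, $N=\Theta(\Gamma\log(1/\epsilon))$ on each fixed cone.*

*Proof* Started at a weighted center, Algorithm 1 produces a full-step run. Theorem 5.1 therefore gives the upper bound.

If $\mathcal K$ is non-polyhedral and $R\ge\max\{\sqrt3\,a_*,175\beta_0\}$, the lower bound follows from Lemma 6.2 and Theorem 6.1. In every other case, $\Gamma/\sqrt R=\sqrt{R/a_*}$ is bounded by an absolute constant, and Lemma 6.1 applies.

The last assertion follows from $\sqrt R\le\Gamma$. ∎

**Theorem 6.4** *For $r\ge2$, let $N_r(\kappa)$ be the supremum of $N(\mathbb R^r_+,\bar v,1/2)$ over all weights of ratio $\kappa$. There are absolute constants $c_0,C>0$ with*
$$c_0\min\{\kappa,\ 2^{r/8}\sqrt\kappa\}\ \le\ N_r(\kappa)\ \le\ C\min\{\sqrt r\,\kappa,\ 2^{Cr}\sqrt\kappa\}.$$
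*Hence, as $\kappa\to\infty$, we have $N_r(\kappa)=\kappa^{1/2+o(1)}$ if and only if $r=o(\log\kappa)$.*

*Proof* The upper bound is Theorem 5.1 with $n=r$ and $\Gamma=\sqrt R\le r^{1/4}\sqrt\kappa$.

For $r\ge40+2\log_2\beta_0$, apply Lemma 6.2 and Theorem 6.2, starting at the weighted center whose gap is $1/2$. For smaller $r$, Lemma 6.1 suffices, since $R\ge\kappa$. ∎

Taking $\kappa=2^{r/4}$ shows that the coefficient of $\sqrt R$ in Theorem 6.3 must grow exponentially with the dimension on orthants.

## 7 Conclusion

For block-scalar weights, we have determined on every symmetric cone the order of the worst-case number of full NT steps needed to follow the weighted path. The least weight $\lambda_{\min}(\bar v)$ in the bound of [11] is replaced by the geometric mean of that weight and the least weight of a non-polyhedral factor. A half-line can move quickly only during a bounded number of intervals. A non-polyhedral factor can do so along the entire path.

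Two questions remain open. First, the additive term in Theorem 6.3 is exponential in the dimension, and we do not know whether the rank alone can control it when the cone has large second-order factors. Second, the factor $\log(1/\epsilon)$ in our lower bound for the orthant is proved only for full steps with Darvay's direction. For arbitrary directions, Theorem 6.2 covers one halving of the gap.
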